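\documentclass[12pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\numberwithin{equation}{section}

\begin{document}

\title{Optimal Newton-Raphson constants for the inverse square root modulo $2^w$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shifting the constants of the Newton-Raphson formula lowers the error of the fast inverse square root about 2 times after one correction and about 8 times after two. The usual explanation is that the errors have one sign. We show that the same gain exists in arithmetic modulo $2^w$, where errors have no sign. For any inverse $m$-th root, and for seeds known only to have $s\ge2$ correct bits, $n$ corrections with suitable coefficients guarantee $2^n-1$ more bits than the standard ones. No other coefficients do better. For $s\ge4$ it is enough to flip one bit of the seed and to change the additive constants. We obtain a 64-bit inverse square root with four corrections, where the standard formula with the same type of seed needs five, and a 64-bit modular inverse with 7 multiplications instead of the usual 8. For powers of an odd prime we characterize the number of corrections at which a gain first appears.
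\end{abstract}

\noindent{\bf Keywords}: modular arithmetic; inverse square root; magic constant; Newton-Raphson method; Hensel lifting

\section{Introduction}

Unsigned integer instructions compute modulo $2^w$, where $w$ is the word length. Inverses in this arithmetic are needed for Montgomery multiplication and exact division \cite{GM,Dumas,Hur}. Inverse square roots and higher roots are used to detect perfect powers \cite{Ber,GMP}. As in floating-point arithmetic, a cheap seed is refined by Newton-Raphson corrections. For $x\equiv1\pmod 8$ the congruence $xy^2\equiv1\pmod{2^{64}}$ can be solved as follows.
\begin{verbatim}
    1. uint64_t ModInvSqrt(uint64_t x){
    2.     uint64_t y = R - (x>>1);
    3.     for (int k = 0; k < 5; k++)
    4.         y = y*((3 - x*y*y)>>1);
    5.     return y;
    6. }
\end{verbatim}
Line 2 produces the seed and line 4 is the correction. Both closely resemble the lines of the floating-point fast inverse square root, but here the correct bits accumulate from the least significant end. Any odd $R$ works, and no odd $R$ allows the loop to be shortened (see section~\ref{alg1}).

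For the floating-point code, Walczyk, Moroz and Cie\'sli\'nski \cite{WMC} used the fact that the Newton-Raphson error is never positive. They centred it by changing the constants, and gained factors close to 2 and 8 after one and two corrections. Their \textit{InvSqrt1} rescales each correction, while \textit{InvSqrt2} changes only additive constants and needs no extra operation. They also noticed that the best constants for two corrections are not the best for one. Optimal real coefficients were later found in \cite{WMC2} and, for general rational powers, by Day \cite{Day}.

The modular iteration has a separate literature, which treats higher orders of convergence \cite{KM,KX}, $p$-adic precision \cite{Car}, and better seeds and parallel evaluation \cite{Dumas,Hur}. As far as we know, the coefficients of the correction have always been the textbook ones. The closest practical work is Hurchalla's \cite{Hur}. His 64-bit inverse takes 8 multiplications and 19 cycles in his cost model, the lowest figures among the methods he compares.

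In this paper we ask whether the modification of \cite{WMC} survives when errors have no sign, and how much it can give. Modulo powers of two it survives with the same factors: $n$ corrections gain exactly $2^n-1$ bits, so the error falls $2,8,128,\ldots$ times (Theorems~\ref{t1} and~\ref{t2}). The conflict between one and two corrections also reappears, and costs exactly one bit (Theorem~\ref{t3}). No odd prime behaves in this way (Theorem~\ref{t4}).

Two ingredients are classical. The map $t\mapsto(t^2-t)/2$ preserves the 2-adic integers, and its iterates were studied in \cite{WS}. A common divisor of the values of a primitive integer polynomial of degree $L$ divides $L!$, see \cite{Bha}. The second fact does not give our bound directly. Indeed, $n$ corrections form a polynomial of degree $(m+1)^n$ rather than $2^n$, and we allow the intermediate iterates to be arbitrarily inaccurate.

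\section{Modular Newton-Raphson corrections. An analytical approach}
\label{theor}

We work in the $p$-adic numbers $\Q_p$, with integers $\Z_p$ and valuation $v$, where $v(0)=\infty$. Machine arithmetic corresponds to $p=2$. Fix $m\ge1$ and let $x$ be a unit of $\Z_p$ which has an $m$-th root. The \emph{accuracy} of an approximation $y$ of $x^{-1/m}$ is
\begin{equation}
 v(xy^m-1)-v(m).
\end{equation}
By the standard properties of the $p$-adic logarithm, the map $\delta\mapsto(1+\delta)^m-1$ is a bijection of $p^2\Z_p$ onto $mp^2\Z_p$, and
\begin{equation}\label{pow}
 v\big((1+\delta)^m-1\big)=v(m)+v(\delta)\qquad\text{for } v(\delta)\ge2 .
\end{equation}
Hence accuracy $j\ge2$ means that $x^{1/m}y=1+\delta$ with $v(\delta)=j$, for a suitable choice of the root. In other words, $\delta$ is the relative error and $y$ has $j$ correct digits.

A \emph{scheme} of $n$ corrections is a recurrence
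\begin{equation}\label{scheme}
 y_k=y_{k-1}\,(a_k-b_k\,x\,y_{k-1}^m),\qquad k=1,\ldots,n,
\end{equation}
with arbitrary constants $a_k,b_k\in\Q_p$. In terms of $u_k=x^{1/m}y_k$ it reads $u_k=f_k(u_{k-1})$, where $f_k(u)=u(a_k-b_ku^m)$. We write $F=f_n\circ\cdots\circ f_1$.

A \emph{class of level $s$} is a set of seeds $u_0\in U(1+p^s\Z_p)$, where $U$ is a unit. We always assume $s\ge2$. For $U=1$ these are the seeds with at least $s$ correct digits. The accuracy of a scheme on a class is the smallest accuracy of $y_n$ over the class. Its best possible value does not depend on $U$, because a constant factor can be absorbed into $a_1$ and $b_1$.

The standard correction is $N(u)=u(m+1-u^m)/m$. Let
\begin{equation}
 c=\frac{m+1}{2},\qquad \gamma=v(c)\ge-1 .
\end{equation}
The binomial formula gives
\begin{equation}\label{NQ}
 N(1+\delta)=1-c\,Q(\delta),\qquad Q(\delta)=\delta^2+\sum_{i=3}^{m+1}q_i\delta^i ,
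\end{equation}
where $q_i=\binom{m+1}{i}/\binom{m+1}{2}=\binom{m-1}{i-2}/\binom{i}{2}$. For $i\ge3$ the valuation of $\binom i2$ is at most $i-2$, and at most $i-3$ if $p=2$. Therefore $v(q_ih^{i-2})\ge(i-2)(v(h)-1)$, and for $p=2$ the bound is larger by one. We will use two consequences:
\begin{align}
 &h^{-2}Q(ht)\in t^2+p\,\Z_p[t] &&\text{if } h\ne0,\ v(h)\ge2, \label{Q1}\\
 &\delta^{-2}Q(\delta)\equiv1\pmod 8 &&\text{if } p=2,\ \delta\ne0,\ v(\delta)\ge3. \label{Q2}
\end{align}
In particular, a standard correction turns accuracy $j\ge2$ into exactly $2j+\gamma$. Starting from $s$ correct digits, $n$ standard corrections give
\begin{equation}\label{An}
 A_n=2^ns+(2^n-1)\gamma
\end{equation}
correct digits. This is the number to be improved.

\section{Modified corrections modulo powers of two}
\label{modif}

Following \cite{WMC}, we add a parameter $d_k$ to the correction, with or without rescaling:
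\begin{align}
 y_k&=\frac{1}{m+d_k}\,y_{k-1}\,(m+1+d_k-xy_{k-1}^m), \label{M1}\\
 y_k&=\frac1m\,y_{k-1}\,(m+1+d_k-xy_{k-1}^m). \label{M2}
\end{align}
The second formula has the same operations as the standard one.

Consider first \eqref{M1}, for any $p$. Writing $u_k=1+\delta_k$ and using \eqref{NQ}, we get
\begin{equation}
 \delta_k=\frac{(d_k/m)\,\delta_{k-1}-c\,Q(\delta_{k-1})}{1+d_k/m}.
\end{equation}
Let $\delta_{k-1}=ht$ with $v(h)\ge2$ and $t\in\Z_p$, and choose $d_k=mch\lambda$ with $\lambda\in\Z_p$. The denominator is then $1$ modulo $p$, and \eqref{Q1} yields
\begin{equation}\label{fold}
 \delta_k=ch^2t',\qquad t'\in\Z_p,\qquad t'\equiv\lambda t-t^2\pmod p .
\end{equation}
For $p=2$ and $\lambda=1$ the number $t'$ is always even. Every correction then gains one bit, and the following corrections double the earlier gains. The guaranteed accuracies satisfy $s_0=s$ and $s_k=2s_{k-1}+\gamma+1$, that is,
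\begin{equation}\label{sk}
 s_k=A_k+2^k-1 .
\end{equation}

To avoid the rescaling, we make the last known bit wrong on purpose. Let $p=2$ and suppose that $v(\delta_{k-1})$ is \emph{exactly} $\nu=s_{k-1}-1\ge3$. Use \eqref{M2} with $d_k=mc\,4^{\nu}\varepsilon_k$, where $\varepsilon_k\in\Z_2$. Then
\begin{equation}
 \delta_k=c\,4^\nu\Big(\varepsilon_k(1+\delta_{k-1})-4^{-\nu}Q(\delta_{k-1})\Big).
\end{equation}
Every odd square is $1$ modulo $8$. This fact takes the place of the positivity of real squares. Together with \eqref{Q2} it shows that the bracket is congruent to $\varepsilon_k-1$ modulo 8. Moreover, $v(c\,4^\nu)=s_k-3$.

If $\varepsilon_k\equiv5\pmod8$, then $v(\delta_k)$ is exactly $s_k-1$, and the argument can be repeated. If $\varepsilon_k\equiv1\pmod 8$, then $v(\delta_k)\ge s_k$. We have proved the following.

\begin{theorem}\label{t1}
Let $p=2$ and $m\ge1$, and let $s_k$ be given by \eqref{sk}.

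(a) If the seed has accuracy at least $s\ge2$, then \eqref{M1} with $d_k=mc\,2^{s_{k-1}}$ gives $y_k$ of accuracy at least $s_k$ for every $k$.

(b) Let the seed have accuracy exactly $s-1$, where $s\ge4$. Use \eqref{M2} with $d_k=mc\,4^{s_{k-1}-1}\varepsilon_k$, where $\varepsilon_k\equiv5\pmod8$ for $k<n$. Then the accuracy of $y_n$ is at least $s_n$ if $\varepsilon_n\equiv1\pmod8$, and exactly $s_n-1$ if $\varepsilon_n\equiv5\pmod8$.
\end{theorem}

The seeds in (b) form the class of level $s$ with $U=1+2^{s-1}$. They are obtained from seeds with $s$ correct bits by flipping the bit of weight $2^{s-1}$. This costs nothing when the flip can be merged with an additive or XOR constant of the seed, as in both algorithms below.

\section{Impossibility of further improvement}
\label{bound}

\subsection{Arbitrary coefficients}

Let $p$ be any prime. Consider any scheme \eqref{scheme} on a class $U(1+p^s\Z_p)$, and put
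\[
 B=A_n+v\big((2^n)!\big).
\]
We will find a seed whose output has accuracy at most $B$.

Let $U_0=U$ and $U_k=f_k(U_{k-1})$. If some $U_k$ vanishes, then $F(U)=0$ and the seed $U$ will do. Otherwise put $\beta_k=b_kU_{k-1}^{m+1}/U_k$. Then
\[
 \frac{f_k\big(U_{k-1}(1+e)\big)}{U_k}=(1+\beta_k)(1+e)-\beta_k(1+e)^{m+1}=1+\varphi_k(e),
\]
where
\begin{equation}\label{phi}
 \varphi_k(e)=\lambda_ke-\mu_kQ(e),\qquad \lambda_k=1-m\beta_k,\qquad \mu_k=(1-\lambda_k)\,c .
\end{equation}
The two coefficients cannot both be small. If $v(\lambda_k)\neq0$, then $v(1-\lambda_k)\le0$. Hence
\begin{equation}\label{dich}
 v(\lambda_k)=0\quad\text{or}\quad v(\mu_k)\le\gamma .
\end{equation}

The scheme may scatter the class widely at intermediate stages, so we pass to a subclass on which it does not. For an integer $\sigma$ define the integers
\begin{equation}
 r_0(\sigma)=\sigma,\qquad
 r_k(\sigma)=\min\big\{v(\lambda_k)+r_{k-1}(\sigma),\ v(\mu_k)+2r_{k-1}(\sigma)\big\}.
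\end{equation}
By induction on $k$, $r_k(\sigma)\to\infty$ as $\sigma\to\infty$, and
\begin{equation}\label{lip}
 0\le r_k(\sigma)-r_k(\sigma-1)\le2^k .
\end{equation}
From now on $\sigma$ is the least integer $\sigma\ge s$ such that $r_k(\sigma)\ge2$ for all $k\le n$, and $r_k$ stands for $r_k(\sigma)$.

There is an index $j\le n$ with $r_j\le A_j$. If $\sigma=s$, take $j=0$. If $\sigma>s$, minimality gives an index $j$ with $r_j(\sigma-1)\le1$. Then \eqref{lip}, $s\ge2$ and $\gamma\ge-1$ imply
\[
 r_j\le2^j+1\le2^js+(2^j-1)\gamma=A_j .
\]
Furthermore, \eqref{dich} gives $r_k\le\max\{r_{k-1},\,2r_{k-1}+\gamma\}=2r_{k-1}+\gamma$ for every $k$. Since $A_k=2A_{k-1}+\gamma$, we conclude that
\begin{equation}\label{rn}
 2\le r_n\le A_n .
\end{equation}

Next, define
\begin{equation}\label{Pk}
 P_k(t)=p^{-r_k}\varphi_k(p^{r_{k-1}}t),\qquad P=P_n\circ\cdots\circ P_1 .
\end{equation}
By \eqref{Q1} and the definition of $r_k$, each $P_k$ lies in $\Z_p[t]$, and its reduction modulo $p$ has degree 1 or 2. So the reduction of $P$ has some degree $L$ with $1\le L\le2^n$. By construction,
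\begin{equation}\label{FP}
 F\big(U(1+p^\sigma t)\big)=F(U)\,\big(1+p^{r_n}P(t)\big).
\end{equation}
Write $P=\sum_i\pi_it^i$. Its $L$-th finite difference at zero is
\[
 \sum_{t=0}^L(-1)^{L-t}\binom Lt P(t)=L!\sum_{i\ge L}\pi_i\,S(i,L),
\]
where the Stirling numbers $S(i,L)$ are integers and $S(L,L)=1$. The coefficient $\pi_L$ is a unit, and $p$ divides $\pi_i$ for $i>L$. Thus the right-hand side has valuation $v(L!)$, and some $t\in\{0,\ldots,L\}$ satisfies $v(P(t))\le v(L!)\le v((2^n)!)$. By \eqref{rn} and \eqref{FP}, the class contains a seed $U'$ such that
\begin{equation}\label{pair}
 F(U')=F(U)(1+\eta),\qquad 2\le v(\eta)\le B .
\end{equation}
If both outputs had accuracy greater than $B$, their $m$-th powers would be $1$ modulo $mp^{B+1}$. The same would hold for $(1+\eta)^m$, contrary to \eqref{pow}.

For $p=2$ we have $v((2^n)!)=2^n-1$, so $B=s_n$. Together with Theorem~\ref{t1}(a) this gives the main result.

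\begin{theorem}\label{t2}
For every prime $p$ and all $m\ge1$, $n\ge1$, $s\ge2$, the accuracy of any scheme \eqref{scheme} on a class of level $s$ is at most $A_n+v((2^n)!)$. For $p=2$ the best possible accuracy is exactly $A_n+2^n-1$.
\end{theorem}

\subsection{Stopping after any correction}

The authors of \cite{WMC} wanted a code which can be stopped after either correction. Formula \eqref{M1} is optimal at every stage. We now examine whether the cheaper formula \eqref{M2} can be.

Let $p=2$ and $n\ge1$, and suppose that a scheme reaches the accuracy $s_n$ on a class of level $s$. Note that $s_n\ge4$. Let $u$ and $u'$ be the two outputs in \eqref{pair}. Multiplying both by the same $m$-th root of unity affects no later accuracy, so we may assume
\[
 u=1+\delta,\qquad u'=1+\delta',\qquad v(\delta),\,v(\delta')\ge s_n .
\]
By \eqref{pair}, $v(\delta-\delta')=s_n$. Since $p=2$, exactly one of $\delta,\delta'$ has valuation $s_n$.

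A further correction \eqref{M2}, with any parameter $d\in\Q_2$, multiplies $u$ by
\begin{equation}\label{g}
 g(u)=\frac{1-c\,Q(\delta)}{u}+\frac dm .
\end{equation}
Suppose that both results have accuracy at least $s_{n+1}$. The only roots of unity in $\Q_2$ are $\pm1$, so $g(u)\equiv\zeta/u$ and $g(u')\equiv\zeta'/u'$ modulo $2^{s_{n+1}}$, with signs $\zeta,\zeta'$. By \eqref{g}, $g(u)\equiv g(u')\pmod4$, hence $\zeta=\zeta'$. Subtraction eliminates $d$:
\[
 (1-\zeta)\Big(\frac1u-\frac1{u'}\Big)\equiv c\,\Big(\frac{Q(\delta)}u-\frac{Q(\delta')}{u'}\Big)\pmod{2^{s_{n+1}}}.
\]
The right-hand side has valuation $2s_n+\gamma=s_{n+1}-1$. The left-hand side is zero or has valuation $s_n+1<2s_n+\gamma$. This contradiction, together with Theorem~\ref{t1}(b), proves the following.

\begin{theorem}\label{t3}
Let $p=2$. On a class of level $s\ge2$, corrections \eqref{M2} cannot have optimal accuracy at two consecutive stages $n$ and $n+1$, where $n\ge1$. For the seeds of Theorem~\ref{t1}(b), the choice $\varepsilon_k\equiv5\pmod8$ for all $k$ is exactly one bit short of the optimum at every stage.
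\end{theorem}

\section{Algorithm {\it ModInvSqrt1}}
\label{alg1}

We return to $p=2$ and $m=2$, so that $c=3/2$ and $\gamma=-1$. Accuracy at least $j$ now means $xy^2\equiv1\pmod{2^{j+1}}$.

Line 2 of \textit{ModInvSqrt} computes $y_0=(R+\frac12)-\frac12x$. This is itself a correction \eqref{scheme}, applied to $y=1$. As $x$ runs over $1+8\Z_2$, the values $\sqrt x$ fill the class $1+4\Z_2$. Theorem~\ref{t2}, with $s=2$ and $n+1$ steps, therefore bounds the accuracy of $y_n$ by $2^{n+2}$, whatever $R$ and the coefficients are. The inputs $x=(1+2^\sigma t)^2$ which witness the bound are ordinary integers.

In particular, for every odd $R$ the worst accuracy of the seed lies between 2 and 4. It is at least 3, because for $x=1+8t$
\[
 xy_0^2=(1+8t)(R-4t)^2\equiv R^2\pmod{16},
\]
provided that $R\equiv\pm1\pmod 8$. For $R\equiv\pm3\pmod8$ it equals 2. The remark in the introduction that any odd $R$ works must therefore be narrowed: five standard corrections suffice for $R\equiv\pm1\pmod8$, and the other odd values need six. The best case, accuracy 4, occurs for $R=-1$. Even then $n$ standard corrections give only $3\cdot2^n+1$ bits, so four are never enough.

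Now take $R=7$. Then
\begin{equation}
 xy_0^2=49+336t-432t^2+128t^3\equiv17+16t(t+1)\equiv17\pmod{32}.
\end{equation}
The accuracy is exactly 3 for all inputs, so Theorem~\ref{t1}(b) applies with $s=4$ and $s_k=2^{k+2}$. Choosing $\varepsilon_k=-1/3\equiv5\pmod 8$ for $k<n$, and $\varepsilon_n=1$, we get
\begin{equation}\label{dsq}
 d_k=-2^{s_k-2}\quad(k<n),\qquad d_n=3\cdot2^{s_n-2}.
\end{equation}
These constants attain the bound $2^{n+2}$ for every $n\ge1$. For $n=4$ we obtain the following code, valid for $x\equiv1\pmod8$.
\begin{verbatim}
    1. uint64_t ModInvSqrt1(uint64_t x){
    2.     uint64_t y = 7 - (x>>1);
    3.     y = y*((0xFFFFFFFFFFFFFFC3 - x*y*y)>>1);
    4.     y = y*((0xFFFFFFFFFFFFC003 - x*y*y)>>1);
    5.     y = y*((0xFFFFFFFFC0000003 - x*y*y)>>1);
    6.     y = y*((0xC000000000000003 - x*y*y)>>1);
    7.     return y;
    8. }
\end{verbatim}
The four constants are $3+d_k$ modulo $2^{64}$.

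Wrap-around does no harm. If the stored $y$ agrees with the exact iterate modulo $2^{63}$, then $xy^2$ is right modulo $2^{64}$. The shifted bracket, and hence the next $y$, is again right modulo $2^{63}$. So the returned value satisfies $xy^2\equiv1\pmod{2^{64}}$, after 12 multiplications instead of 15.

\section{Algorithm {\it ModInv1}}
\label{alg2}

For the inverse of an odd number we have $m=1$, $c=1$ and $\gamma=0$. The usual seed is $(3x)\ \mathrm{XOR}\ 2$, attributed to Montgomery. It equals $x^{-1}$ modulo 32 for all odd $x$ \cite[section 5]{Hur}. Standard corrections then give $10,20,40,80$ bits, so a 64-bit inverse takes 8 multiplications and 4 subtractions. As in \cite{Hur}, $3x$ is not counted as a multiplication.

Replacing 2 by 18 flips the fifth bit and gives $xy_0\equiv17\pmod{32}$. Theorem~\ref{t1}(b), with $s=5$, now yields $11,23,47,95$ bits for $n=1,2,3,4$. For $n=1$ the parameter is $d_1=256$. This one extra bit lets us replace the last two corrections by the classical cubic one, based on $z(3+z(z-3))-1=(z-1)^3$.
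\begin{verbatim}
    1. uint64_t ModInv1(uint64_t x){
    2.     uint64_t y = (3*x)^18;
    3.     y = y*(258 - x*y);           // 11 bits
    4.     y = y*(2 - x*y);             // 22 bits
    5.     uint64_t z = x*y;
    6.     return y*(3 + z*(z - 3));    // 66 bits
    7. }
\end{verbatim}
The code has 7 multiplications and 4 additions or subtractions. Without line 4 it gives a 32-bit inverse with 5 multiplications instead of 6. With the textbook constants the same two codes would guarantee only 60 and 30 bits. Unmodified formulas of higher order (3 and 5 for $w=64$, and 7 for $w=32$) can match these multiplication counts, but in their usual forms they need more additions.

The saving is compatible with the parallel evaluation of \cite{Dumas,Hur}. Let $\rho=17^{-1}$, which is \texttt{0xF0F0F0F0F0F0F0F1} modulo $2^{64}$. Take $\varepsilon_1=\rho\equiv1\pmod8$, so that $2+d_1=17+\rho$. With $z=xy_0$ the residual factorizes:
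\begin{equation}
 e=1-xy_1=(z-17)(z-\rho)\equiv0\pmod{2^{11}}.
\end{equation}
Hence
\begin{equation}\label{par}
 y=y_0\,(17+\rho-z)\,(1+e)\,\big((1+e^2)+e^4\big)
\end{equation}
satisfies $xy=1-e^6\equiv1\pmod{2^{64}}$.

In the model of \cite{Hur}, pipelined multiplications take 3 cycles and the other operations take one. Then $z$, $e$, $e^2$ and $e^4$ are ready at cycles 5, 9, 12 and 15, and the three successive products in \eqref{par} at cycles 10, 13 and 19. Thus \eqref{par} has the latency of Hurchalla's algorithm, with one of its 8 multiplications replaced by an addition.

We do not claim that these operation counts are minimal. Theorem~\ref{t2} concerns schemes \eqref{scheme} on a whole class, and a particular seed need not fill its class.

\section{Powers of an odd prime}
\label{odd}

Let $G_n$ be the best accuracy of a scheme of $n$ corrections on a class of level $s$, minus $A_n$. Let $\kappa(p)$ be the least number of quadratic polynomials over $\F_p$ whose composition is a constant function on $\F_p$. Related nested squares over the integers are studied in \cite{Dil}.

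Every quadratic polynomial is an affine function of some $\lambda t-t^2$. Moving each affine map into the next polynomial, we find $\kappa=\kappa(p)$ maps of the form $\lambda t-t^2$ whose composition vanishes on $\F_p$. Apply \eqref{fold} with these values of $\lambda$, starting from $h=p^s$ and replacing $h$ by $ch^2$ at each step. After $\kappa$ steps $v(h)=A_\kappa$ and $t\equiv0\pmod p$, so $G_\kappa\ge1$. Each further standard correction doubles the gain.

Conversely, let $n<\kappa$. The reduction of the polynomial $P$ in \eqref{Pk} is a composition of nonconstant affine maps and at most $n$ quadratic maps. It is therefore not constant on $\F_p$, and $P(t)$ is a unit for some $t$. Then \eqref{pair} holds with $A_n$ in place of $B$, and $G_n=0$.

It remains to estimate $\kappa$. Counting roots gives $2^\kappa\ge p$. For an upper bound, suppose that the current image of $\F_p$ has $\theta+1\ge2$ elements. Some $\lambda$ is the sum of at least $\theta(\theta+1)/(2p)$ pairs of them. These pairs are disjoint, and $\lambda t-t^2$ merges each pair. So $\theta$ decreases by at least $\max\{1,\theta^2/(2p)\}$, and $1/\theta$ grows by at least $1/(2p)$. After $\lceil\sqrt{2p}\,\rceil$ steps we have $\theta<\sqrt{2p}$, and at most $\theta$ further steps are needed. This proves our last result.

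\begin{theorem}\label{t4}
Let $p$ be an odd prime, $m\ge1$ and $s\ge2$. Then $G_n=0$ for $n<\kappa(p)$, and
\[
 2^{\,n-\kappa(p)}\le G_n\le v\big((2^n)!\big)\qquad\text{for } n\ge\kappa(p).
\]
Moreover, $\log_2p\le\kappa(p)<2\sqrt{2p}+1$.
\end{theorem}

For example, $\kappa(3)=2$ and $\kappa(5)=3$, as the polynomials $t^2-t^4$ and $t^4-t^8$ show. For odd $p$, a single standard correction cannot be improved, but every sufficiently long sequence of them can.

\section{Numerical values}

The table gives the exponent $j$ for which $xy_n^m\equiv1\pmod{2^j}$ is guaranteed in exact arithmetic. The entries follow from the formulas above. No machine timings were made.
\begin{center}
\begin{tabular}{llrrrr}
\hline
 & constants & $n=1$ & $n=2$ & $n=3$ & $n=4$\\
\hline
$m=2$ & standard, $R=-1$ & 8 & 14 & 26 & 50\\
 & modified, one sequence for all $n$ & 8 & 16 & 32 & 64\\
 & modified, chosen for the given $n$ & 9 & 17 & 33 & 65\\
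\hline
$m=1$ & standard & 10 & 20 & 40 & 80\\
 & modified, one sequence for all $n$ & 10 & 22 & 46 & 94\\
 & modified, chosen for the given $n$ & 11 & 23 & 47 & 95\\
\hline
\end{tabular}
\end{center}
For $x=17$, the exact iterates behind \textit{ModInvSqrt1} are $y_0=-1$, $y_1=39$ and $y_2=-823641$. The residuals $xy_k^2-1$ are $2^4$, $101\cdot2^8$ and an odd multiple of $2^{16}$, as predicted.

The entry 33 has a direct use. If an odd 64-bit integer $x$ is a square $q^2$, then $(xy_3)^2\equiv q^2\pmod{2^{33}}$, so $q\equiv\pm xy_3\pmod{2^{32}}$. Three corrections with the constants \eqref{dsq} therefore leave only two candidates for the exact root.

\section{Conclusions}

The gain found in \cite{WMC} does not depend on the ordering of the real numbers. Modulo powers of two its factors 2 and 8 become exact: they are the largest powers of two dividing $2!$ and $4!$. For $n$ corrections on a class of level $s\ge2$, the optimal factor is $2^{2^n-1}$, the largest power of two dividing $(2^n)!$. As in the real case, this is about what one more correct bit in the seed would give. In the two codes presented here it is obtained by changing constants, and it saves one correction and one multiplication, respectively. The exact value of $G_n$ for odd primes and large $n$ remains open.

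\end{document}
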